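\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sset}{\mathcal S}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Single-Trial Realization of Controllability Allocation Scores:
The Energy Cost of Few Actuator Relocations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controllability allocation scores (CASs) are defined through a virtual
system that drives all candidate input directions with fractional gains.
Randomized interventions reproduce its outputs only on average.
We study a single unit-gain actuator that moves among the candidates and
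must reach the target exactly in one trial.
The model is known, relocations are instantaneous, and the input signal is
unconstrained.
For every linear system with $r$ target outputs, every allocation with a
positive definite Gramian, and every $N\ge r$, we prove that one schedule
with at most $N-1$ relocations reaches every target with at most
$(1-\sqrt{(r-1)/N})^{-2}$ times the energy of the virtual system.
The bound does not depend on the dynamics, the horizon, or the number of
candidates.
It is optimal in the worst case as $r\to\infty$ with $N/r$ tending to any
constant greater than one, even for the volumetric and average-energy CASs.
The proof selects the relocation instants by a fixed-point argument for
mixed characteristic polynomials.
We also give an asymptotically optimal bound for the reachable volume.
For $N>2r$, we bound the average energy and give an explicit scheduling rule
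whose guarantee for all targets is optimal to leading order in $r/N$.
\end{abstract}

\section{Introduction}

Controllability scores \cite{SatoTerasaki} and their generalization,
controllability allocation scores (CASs), rank candidate input directions
$B_0=[b_1\ \cdots\ b_m]\in\R^{n\times m}$ by means of the virtual system
\begin{equation}
\dot x=Ax+B_0\diag(\sqrt{p_1},\ldots,\sqrt{p_m})u,\qquad y=Cx.
\label{eq:virtual}
\end{equation}
Here $C\in\R^{r\times n}$, and the allocation $p$ lies in the probability
simplex $\Delta_m$.
With $h_i(t):=Ce^{A(T-t)}b_i$, the output Gramian at horizon $T>0$ is
\begin{equation}
W(p,T)=\int_0^T\sum_{i=1}^m p_ih_i(t)h_i(t)^\top\dd t.
\label{eq:gramian}
\end{equation}
If it is positive definite, changing the terminal output by $\eta$ costs the
energy $\eta^\top W(p,T)^{-1}\eta$.
The volumetric CAS (V-CAS) $p_{\rm V}^\star$ maximizes $\det W(p,T)$, and
the average-energy CAS (AE-CAS) $p_{\rm A}^\star$ minimizes
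$\tr(W(p,T)^{-1})$.

Sato \cite{Sato} asked what these weights mean for an experiment that can
stimulate only one direction at a time.
He read $p_i$ as the probability of using $b_i$ in a trial.
With unconstrained input signals, this reproduces the energy of
\eqref{eq:virtual} in expectation \cite[Remark~2]{Sato}, and with short
prescribed waveforms it recovers the scores under suitable conditions.
In both cases only the \emph{mean} output equals the target.

However, an individual trial may then end far from the target.
To reach it in every trial, the actuator must in general move during the
trial.
Fast switching with duty ratios $p_i$ approaches \eqref{eq:gramian}; see
\cite{LeNy} for the analogous fact in sensor scheduling.
The switching rate that this argument needs grows with the speed of the
dynamics and with $m$.
Measure-partition theorems such as \cite{SW} can match the entries of the
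Gramian exactly, but their bounds on the number of cuts are at least
quadratic in $r$.
We ask how much of the virtual performance can be retained with a given
number of relocations, in particular with a number proportional to $r$.

Three lines of work are close to this question.
First, spectral sparsification \cite{BSS} gives sparse actuator schedules
\cite{Siami}; see also the survey \cite{Ballotta}.
The multiplicative Gramian bounds obtained in this way rescale the gains of
the selected actuators.
Second, the solution of the Kadison--Singer problem \cite{MSS} and its
extensions \cite{AW,Branden,Bownik} select matrices from a given family
without choosing weights.
Their basic estimate concerns the largest eigenvalue, and lower bounds are
derived from it by passing to complements.
Third, for $A=0$ our question is a rounding problem in optimal experimental
design, whose relation to scoring is described in \cite{SatoOED}.
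For that static problem, the factors $(1-\sqrt{(r-1)/N})^2$ for the smallest
eigenvalue, $N!/((N-r)!N^r)$ for the determinant, and $N/(N-r+1)$ for the
trace of the inverse are known \cite{LWZ,SinghXie,NST}.
Those proofs use the same set of directions at every selection.
When $A\ne0$, each instant offers its own directions and can be used only
once.

This paper makes three contributions.
\begin{enumerate}
\item For arbitrary dynamics with $W(p,T)\succ0$ and every $N\ge r$, we
prove that some schedule $\sigma$ with $N$ intervals has a Gramian
\[
W_\sigma\succeq\Bigl(1-\sqrt{(r-1)/N}\Bigr)^2W(p,T).
\]
The static guarantee thus holds unchanged for all linear systems.
The new step is the choice of the relocation instants.
We equalize the influence of the intervals on a mixed characteristic
polynomial, in the manner of an envy-free division of a cake
\cite{Stromquist}.

\item We show that this factor is the worst-case value as $r\to\infty$ and
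$N/r\to d>1$, also when $p$ is the V-CAS or the AE-CAS.
We determine the corresponding value for the reachable volume as well.
For the average energy, the sufficient and the asymptotically necessary
numbers of intervals differ by $r$.

\item For $N>2r$, we give an explicit sequential rule that guarantees the
factor $1-2\sqrt{(r/N)(1-r/N)}$.
\end{enumerate}

Section~II introduces the protocol and proves the main theorem.
Section~III treats the two CAS criteria and the sequential rule.
Section~IV proves the converse results, Section~V gives a numerical example,
and Section~VI concludes.

\emph{Notation:}
For symmetric matrices, $X\succeq Y$ and $X\succ Y$ mean that $X-Y$ is
positive semidefinite and positive definite, respectively.
We write $\lambda_{\min}$ for the least eigenvalue, $\norm{\cdot}$ for the
Euclidean or spectral norm, $\norm{\cdot}_{\rm F}$ for the Frobenius norm,
and $\partial_j$ for $\partial/\partial z_j$.

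\section{Single-Trial Realization}

\subsection{Relocation Protocol}

A schedule with $N$ intervals consists of instants
$0=t_0\le t_1\le\cdots\le t_N=T$ and candidates $i_1,\ldots,i_N$.
We put $\sigma(t)=i_j$ on $[t_{j-1},t_j)$ and denote the set of these
schedules by $\Sset_N$.
Each has at most $N-1$ relocations.
The physical system is
\[
\dot x(t)=Ax(t)+b_{\sigma(t)}u(t),\qquad y(t)=Cx(t),
\]
with a scalar input $u\in L^2([0,T])$.

As in \cite{Sato}, decisions are made in two stages.
The schedule is fixed before the target $\eta\in\R^r$ is known, and the input
is chosen afterwards.
We require $y(T)-Ce^{AT}x(0)=\eta$ exactly.
If
\[
W_\sigma:=\int_0^Th_{\sigma(t)}(t)h_{\sigma(t)}(t)^\top\dd t
\]
is positive definite, the minimum-energy input is
$u(t)=h_{\sigma(t)}(t)^\top W_\sigma^{-1}\eta$, and its energy is
$\eta^\top W_\sigma^{-1}\eta$.

In Sections~II and III, we fix $p\in\Delta_m$ with $W:=W(p,T)\succ0$.
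For $\alpha>0$, the inequality $W_\sigma\succeq\alpha W$ says that every
target costs at most $1/\alpha$ times its virtual energy.
For given instants, define
\begin{equation}
X_{ij}:=\int_{t_{j-1}}^{t_j}h_ih_i^\top\dd t,\qquad
H_j:=\sum_{i=1}^mp_iX_{ij}.
\label{eq:blocks}
\end{equation}
Then $W=\sum_jH_j$ and $W_\sigma=\sum_jX_{i_jj}$.

\subsection{Mixed Characteristic Polynomials}

We call a real polynomial \emph{stable} if it is identically zero or has no
zero whose coordinates all have positive imaginary part.
A nonzero stable polynomial in one variable is real-rooted.
We use the following standard facts; see \cite{MSS,Wagner}.
\begin{itemize}
\item[(S1)] If $K_1,\ldots,K_k\succeq0$, then $\det(\sum_jz_jK_j)$ is stable
and has nonnegative coefficients.
\item[(S2)] Stability is preserved by $\partial_j$, by $1+c\partial_j$ for
$c\in\R$, by real translations, and by setting a variable to a real number.
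\item[(S3)] If $P(s,z)$ is stable and $P(0,\cdot)\not\equiv0$ has the roots
$-a_k$, then
\[
\frac{\partial_sP(0,z)}{P(0,z)}=c_0-c_1z+\sum_k\frac{w_k}{z+a_k}
\]
with $c_0\in\R$, $c_1\ge0$, and $w_k\ge0$.
\end{itemize}
Fact (S3) is the partial fraction expansion of a real rational function that
maps the upper half-plane into the closed lower half-plane.

For a tuple $H=(H_1,\ldots,H_N)$ of positive semidefinite $r\times r$
matrices and a symmetric $Z$, let
\begin{equation}
f_H(Z):=\prod_{j=1}^N(1+\partial_j)
\det\Bigl(Z+\sum_{j=1}^Nz_jH_j\Bigr)\Big|_{z=0}.
\label{eq:mixed}
\end{equation}
This function is affine in each $H_j$ and jointly homogeneous of degree $r$
in $(Z,H)$.
By (S1) and (S2), $y\mapsto f_H(yI)$ is monic of degree $r$ and real-rooted.
Hence
\[
q_H(x):=f_H(-xI)=\prod_{k=1}^r(\lambda_k-x),\qquad\lambda_k\in\R.
\]
Up to sign, $q_H$ is the mixed characteristic polynomial of \cite{MSS}.
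Let $\lambda(H)$ denote its smallest root.

The next lemma reduces scheduling to a bound on $\lambda(H)$.
It combines the interlacing argument of \cite{MSS} with
\cite[Theorem~5.2]{Branden}, and we include a proof for completeness.

\begin{lemma}
\label{lem:select}
For the matrices \eqref{eq:blocks}, there are $i_1,\ldots,i_N$ with
$p_{i_j}>0$ and $\lambda_{\min}(\sum_jX_{i_jj})\ge\lambda(H)$.
\end{lemma}

\begin{IEEEproof}
Suppose that all convex combinations of finitely many monic polynomials of
the same degree are real-rooted.
Then, in any such combination, some member with positive weight has a
largest root no greater than that of the combination
\cite[Theorem~2.1 and Lemma~2.2]{Branden}.
Since $f_H(yI)$ is affine in $H_j$ and is real-rooted for every positive
semidefinite tuple, we can replace $H_j$ by some $X_{ij}$ with $p_i>0$
without decreasing $\lambda$.
Doing so for each $j$ gives a tuple $X=(X_{i_jj})_j$ with
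$\lambda(X)\ge\lambda(H)$.

Let $S=\sum_jX_{i_jj}$, and let $v$ be a unit vector.
The polynomial $G(s,y):=f_X(yI+s(I-vv^\top))$ is stable, and its part of
highest degree is $y(y+s)^{r-1}$.
Thus $G_k(y):=\partial_s^kG(0,y)$ has degree $r-k$ for $k\le r-1$.
For $k\le r-2$, (S3) holds for $G_{k+1}/G_k$ with $c_0=c_1=0$, so this ratio
is positive to the right of the roots of $G_k$.
The largest root of $G_k$ is therefore nonincreasing in $k$.
It equals $-\lambda(X)$ for $k=0$, whereas
$G_{r-1}(y)=(r-1)!\,(y+v^\top Sv)$.
Hence $v^\top Sv\ge\lambda(X)$.
\end{IEEEproof}

\subsection{Energy Bound for All Targets}

We will use the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma \cite{KKM} in
the following form.
If $F_1,\ldots,F_N\subseteq\Delta_N$ are closed, and every
$\ell\in\Delta_N$ lies in some $F_j$ with $\ell_j>0$, then the sets $F_j$
have a common point.

The following theorem is our main result.

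\begin{theorem}
\label{thm:main}
Suppose that $W(p,T)\succ0$ and $N\ge r$.
There is a schedule $\sigma\in\Sset_N$, using only candidates with $p_i>0$,
such that
\begin{equation}
W_\sigma\succeq\left(1-\sqrt{\frac{r-1}{N}}\right)^2W(p,T).
\label{eq:main}
\end{equation}
\end{theorem}

\begin{IEEEproof}
For $r=1$, the best constant schedule in the support of $p$ suffices.
Let $r\ge2$ and $\theta:=\sqrt{(r-1)/N}\in(0,1)$.
Replacing $h_i$ by $W^{-1/2}h_i$, we may assume $W=I$.
Describe the instants by $\ell\in\Delta_N$, where
$\ell_j=(t_j-t_{j-1})/T$.
The tuple $H$ depends continuously on $\ell$ and satisfies $\sum_jH_j=I$.
By Lemma~\ref{lem:select}, it suffices to find $\ell$ with
$\lambda(H)\ge(1-\theta)^2$.

We first derive two identities for $q:=q_H$.
Let $H^{(j)}$ be $H$ with $H_j$ replaced by zero, and put
\[
g_j(x,z):=f_{H^{(j)}}(-xI+zH_j).
\]
Write $g_j,\dot g_j,\ddot g_j$ for this polynomial and its first two
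$z$-derivatives at $z=0$.
By \eqref{eq:mixed}, $f_H(-xI+zH_j)=(1+\partial_z)g_j(x,z)$, and in
particular $q=g_j+\dot g_j$.
Differentiating in $z$ and using $\sum_jH_j=I$ gives
\begin{equation}
-q'(x)=\sum_{j=1}^N(\dot g_j+\ddot g_j).
\label{eq:derivative}
\end{equation}
The part of $q$ that is linear in $H_j$ is $\dot g_j$.
Euler's identity for the homogeneous function \eqref{eq:mixed} therefore
reads
\begin{equation}
rq(x)=xq'(x)+\sum_{j=1}^N\dot g_j.
\label{eq:euler}
\end{equation}

Next, we attach a number to each interval.
Consider
\[
e_j(x):=g_j-\frac{1-\theta}{\theta}\dot g_j
=\frac{g_j-(1-\theta)q}{\theta}.
\]
It arises from $q$ when the factor $1+\partial_j$ in \eqref{eq:mixed} is
replaced by $1-\theta^{-1}(1-\theta)\partial_j$.
By (S1) and (S2), $e_j$ is real-rooted, and its leading term is $(-x)^r$.
Its smallest root $\xi_j(\ell)$ is thus continuous in $\ell$, and $e_j\ge0$
on $(-\infty,\xi_j]$.
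Let $\xi:=\min_j\xi_j$.

Take any $x\le\xi$ with $x<\lambda(H)$.
Then $g_j\ge(1-\theta)q>0$ for all $j$.
The polynomial $g_j(x,\cdot)$ is real-rooted by (S1) and (S2), so
$g_j\ddot g_j\le\dot g_j^2$.
It follows that
\[
\frac{\dot g_j+\ddot g_j}{q}
\le\frac{\dot g_j(g_j+\dot g_j)}{g_jq}
=\frac{q}{g_j}-1\le\frac{\theta}{1-\theta}.
\]
Together with \eqref{eq:derivative}, this yields
\begin{equation}
\Phi(x):=-\frac{q'(x)}{q(x)}
=\sum_{k=1}^r\frac1{\lambda_k-x}\le\frac{N\theta}{1-\theta}.
\label{eq:phi}
\end{equation}
Since $\Phi(x)\to\infty$ as $x\uparrow\lambda(H)$, we must have
$\xi<\lambda(H)$ for every $\ell$.
In particular, \eqref{eq:phi} holds at $x=\xi$.

We now choose the instants.
The closed sets $F_j:=\{\ell:\xi_j(\ell)=\xi(\ell)\}$ cover $\Delta_N$.
If $\ell_j=0$, then $H_j=0$, so $e_j=q$ and $\xi_j=\lambda(H)>\xi$.
Hence $\ell\in F_j$ implies $\ell_j>0$, and the KKM lemma gives an $\ell$
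with $\xi_1=\cdots=\xi_N=\xi$.

For this $\ell$, we have $\dot g_j=\theta q$ at $x=\xi$ for every $j$.
Dividing \eqref{eq:euler} by $q(\xi)$ gives $\xi\Phi(\xi)=N\theta-r$.
Also, $(\lambda(H)-\xi)\Phi(\xi)\ge1$.
Adding these relations and using $r-1=N\theta^2$, we obtain
\[
\lambda(H)\Phi(\xi)\ge N\theta-r+1=N\theta(1-\theta).
\]
Since $0<\Phi(\xi)\le N\theta/(1-\theta)$, this proves
$\lambda(H)\ge(1-\theta)^2$.
\end{IEEEproof}

For example, $4r$ intervals suffice to reach every target with at most four
times its virtual energy.
A relative energy overhead $\varepsilon$ requires at most
$(4+O(\varepsilon))r/\varepsilon^2$ intervals as $\varepsilon\downarrow0$.
The condition $N\ge r$ cannot be relaxed: for $A=0$ and $B_0=C=I_r$, every
$\sigma\in\Sset_N$ has a Gramian of rank at most $N$.

\begin{remark}
The proof uses only the square integrability of the $h_i$.
Theorem~\ref{thm:main} therefore also holds for time-varying linear systems,
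as do the results of Section~III.
\end{remark}

\section{Allocation Criteria and a Sequential Rule}

\subsection{Volumetric and Average-Energy Criteria}

The CAS objectives aggregate over targets, and their loss is of order $r/N$
rather than $\sqrt{r/N}$.
For the volume, we use a van der Waerden inequality, as is done for
determinant maximization under partition constraints in \cite{NS}.
For the average energy, we use a variant of the multivariate barrier method
of \cite{MSS}, based on the following comparison.
For a polynomial $g$ in one variable, write $\mathcal Lg:=g(0)+g'(0)$.

\begin{lemma}
\label{lem:exchange}
Let $P(s,z)$ be stable with nonnegative coefficients.
Put $g=P(0,\cdot)$ and $g_1=\partial_sP(0,\cdot)$, and suppose
$\mathcal Lg>0$.
Then $g_1(1)/g(1)\le\mathcal Lg_1/\mathcal Lg$.
If $g(0)\ge\beta\mathcal Lg$ for some $\beta>0$, then also
$\mathcal Lg_1/\mathcal Lg\le g_1(\beta)/g(\beta)$.
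\end{lemma}

\begin{IEEEproof}
In (S3), nonnegativity of the coefficients gives $a_k\ge0$ and $c_1=0$.
Thus $g_1=c_0g+\sum_kw_kg^{[k]}$, where $g^{[k]}:=g/(z+a_k)$ has nonnegative
coefficients and
\[
\mathcal Lg=a_k\mathcal Lg^{[k]}+g^{[k]}(0).
\]
Since $g^{[k]}(0)\le\mathcal Lg^{[k]}$, we get
$\mathcal Lg^{[k]}/\mathcal Lg\ge1/(a_k+1)$.
Under the additional assumption, all $a_k$ are positive, and the logarithmic
derivative of $g^{[k]}$ at zero is at most that of $g$.
Hence $g^{[k]}(0)\ge\beta\mathcal Lg^{[k]}$ and
$\mathcal Lg^{[k]}/\mathcal Lg\le1/(a_k+\beta)$.
Summing with the weights $w_k$ and adding $c_0$ proves both claims.
\end{IEEEproof}

\begin{theorem}
\label{thm:criteria}
Suppose that $W=W(p,T)\succ0$.
\begin{enumerate}
\item[(a)] If $N\ge r$, some $\sigma\in\Sset_N$ satisfies
\[
\det W_\sigma\ge\frac{N!}{(N-r)!\,N^r}\det W.
\]
\item[(b)] If $N>2r$ and $Q\succeq0$, some $\sigma\in\Sset_N$, which may
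depend on $Q$, satisfies $W_\sigma\succ0$ and
\[
\tr(QW_\sigma^{-1})\le\frac{N-r}{N-2r}\tr(QW^{-1}).
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Normalize $W=I$, replacing $Q$ by $W^{-1/2}QW^{-1/2}$.
Choose the instants so that $\tr H_j=\gamma:=r/N$ for all $j$.
Draw $i_1,\ldots,i_N$ independently from $p$, and let $X=(X_{i_jj})_j$.
Since \eqref{eq:mixed} is affine in each matrix, $\E f_X=f_H$.

(a) The number $f_X(0)$ is the sum of the coefficients of the squarefree
monomials of $\det(\sum_jz_jX_{i_jj})$.
By (S1), $\det W_\sigma\ge f_X(0)$, so $\E\det W_\sigma\ge f_H(0)$.
Gurvits' theorem \cite{Gurvits} states that
\[
\partial_1\cdots\partial_N\det\Bigl(\sum_jz_jK_j\Bigr)\ge\frac{N!}{N^N}
\]
whenever the $N\times N$ matrices $K_j\succeq0$ have unit trace and sum to
$I_N$.
Apply it to $K_j=\diag(H_j,I_{N-r}/N)$.
The left side equals $f_H(0)(N-r)!/N^{N-r}$, which proves (a).

(b) Put $\beta:=(1-2\gamma)/(1-\gamma)>0$, and define
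\[
P_0:=\det\Bigl(z_0Q+\sum_{j=1}^Nz_jH_j\Bigr),\quad
P_j:=(1+\partial_j)P_{j-1}\big|_{z_j=0}.
\]
These polynomials are stable and have nonnegative coefficients.
Let $\zeta$ be the point at which $z_0=0$ and all other remaining variables
equal $\beta$.
We claim that $P_j(\zeta)>0$ and, for $k>j$,
\begin{equation}
\partial_0\log P_j(\zeta)\le\frac{\tr Q}{\beta},\qquad
\partial_k\log P_j(\zeta)\le\frac{\gamma}{\beta}.
\label{eq:barrier}
\end{equation}
For $j=0$, both relations are equalities.

Assume the claim for $j-1$.
Let $g$ be $P_{j-1}$ as a function of $z_j$, with the other variables fixed
at $\zeta$, and let $-a_l\le0$ be its roots, counted with multiplicity.
By \eqref{eq:barrier}, the numbers $u_l:=\beta/(\beta+a_l)$ sum to at most
$\gamma<1$.
Hence $a_l>0$, $g(0)>0$, and
\[
\beta\frac{g'(0)}{g(0)}=\sum_l\frac{u_l}{1-u_l}
\le\frac{\gamma}{1-\gamma}=1-\beta.
\]
Thus $g(0)\ge\beta\mathcal Lg$ and $P_j(\zeta)=\mathcal Lg>0$.
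For $k=0$ and for each $k>j$, the second part of Lemma~\ref{lem:exchange},
with $s=z_k-\zeta_k$, gives
$\partial_k\log P_j(\zeta)\le\partial_k\log P_{j-1}(\zeta)$.
This proves the claim.

Define $P_j^X$ in the same way with $X$ in place of $H$.
Then $\E P_N^X=P_N$, and all coefficients are nonnegative.
By \eqref{eq:barrier}, some outcome therefore has $P_N^X(0)>0$ and
$\partial_0\log P_N^X(0)\le\tr Q/\beta$.
For this outcome, evaluate the $P_j^X$ at $z_0=0$ with all other variables
equal to one.
Each value is at least $P_N^X(0)>0$.
By the first part of Lemma~\ref{lem:exchange}, $\partial_0\log P_j^X$ is
nondecreasing in $j$ at this point.
For $j=0$, the value is $\det W_\sigma$ and the logarithmic derivative is
$\tr(QW_\sigma^{-1})$.
Since $1/\beta=(N-r)/(N-2r)$, (b) follows.
\end{IEEEproof}

The proof shows that the bound in (a) holds in expectation when the candidate
of each interval is drawn with the probabilities $p$.
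In this sense, the selection probabilities of \cite{Sato} remain meaningful
within a single trial.

\subsection{Sequential Construction}

The proof of Theorem~\ref{thm:main} does not give an efficient algorithm.
We now adapt the lower barrier of \cite{BSS} to obtain an explicit rule.
The rule also covers soft terminal constraints.
For $\Sigma\succ0$, the minimum of the input energy plus the
$\Sigma^{-1}$-weighted squared terminal error is
$\eta^\top(\Sigma+W_\sigma)^{-1}\eta$, and $\Sigma=0$ corresponds to exact
steering.

Fix $\Sigma\succeq0$, put $\rho:=\tr(W(\Sigma+W)^{-1})\le r$, and let
$N>2\rho$.
With $\gamma:=\rho/N$, define
\[
\alpha:=1-2\sqrt{\gamma(1-\gamma)},\qquad
\beta:=1-\sqrt{\gamma/(1-\gamma)},
\]
and $\kappa:=(1-\beta)/(2-\beta)$.
Start from $t=0$ and $M=\Sigma+\beta W-\alpha(\Sigma+W)$, and repeat the
following steps until $t=T$.
\begin{enumerate}
\item Find the largest $t'\in[t,T]$ such that $\beta\tr(HM^{-1})\le\kappa$,
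where $X_i=\int_t^{t'}h_ih_i^\top\dd s$ and $H=\sum_ip_iX_i$.
\item Let $R(t'):=\int_{t'}^T\sum_ip_ih_ih_i^\top\dd s$.
On $[t,t')$, use a candidate $i$ that minimizes
$\tr(R(t')(M-\beta H+X_i)^{-1})$.
\item Replace $M$ by $M-\beta H+X_i$ and $t$ by $t'$.
\end{enumerate}

\begin{theorem}
\label{thm:rule}
Suppose that $W\succ0$, $\Sigma\succeq0$, and $N>2\rho$.
The rule is well defined, stops after at most $N$ intervals, and gives
$\Sigma+W_\sigma\succ\alpha(\Sigma+W)$.
\end{theorem}

\begin{IEEEproof}
Direct calculation gives $\beta-\alpha=\beta\gamma/\kappa>0$ and
$\kappa/(1-\kappa)=1-\beta$.
Initially $M\succeq(\beta-\alpha)(\Sigma+W)\succ0$, so the potential
$\Psi:=\beta\tr(R(t)M^{-1})$ is at most $\beta\rho/(\beta-\alpha)=N\kappa$.

Consider an iteration that starts with $M\succ0$.
Step~1 implies $\beta H\preceq\kappa M$.
Hence $L:=M-\beta H\succeq(1-\kappa)M\succ0$, so the updated matrix is
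positive definite, and
\[
c:=\tr(HL^{-1})\le\frac{\kappa}{\beta(1-\kappa)}=\frac1\beta-1.
\]
Let $c_i:=\tr(X_iL^{-1})$.
The eigenvalues $u$ of $L^{-1/2}X_iL^{-1/2}$ lie in $[0,c_i]$, where
$1/(1+u)\le1-u/(1+c_i)$.
With the convex weights $\omega_i:=p_i(1+c_i)/(1+c)$, we obtain
\[
\begin{aligned}
\sum_i\omega_i(L+X_i)^{-1}
&\preceq L^{-1}-\frac{L^{-1}HL^{-1}}{1+c}\\
&\preceq L^{-1}-\beta L^{-1}HL^{-1}\preceq M^{-1}.
\end{aligned}
\]
The last inequality uses $M=L+\beta H$ and $1-u\le1/(1+u)$.
The minimum in Step~2 is therefore at most $\tr(R(t')M^{-1})$.

If $t'<T$, equality holds in Step~1, and $\Psi$ decreases by at least
$\kappa$.
If $\Psi\le\kappa$, then $t'=T$.
Thus there are at most $N$ iterations.
At termination, $M=\Sigma+W_\sigma-\alpha(\Sigma+W)\succ0$.
\end{IEEEproof}

For $\Sigma=0$, both $\alpha$ and the limit $(1-\sqrt{r/N})^2$ identified
below equal $1-2\sqrt{r/N}+O(r/N)$.

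\section{Sharpness}

\subsection{Asymptotically Exact Constants}

The factor in Theorem~\ref{thm:main} tends to the lower edge of the
Marchenko--Pastur law.
The following theorem shows that no choice of candidates and instants can
improve on it in general.
The scores are taken over all of $\Delta_m$, and we set
$\tr(W_\sigma^{-1})=\infty$ if $W_\sigma$ is singular.

\begin{theorem}
\label{thm:converse}
Fix $d>1$ and $\varepsilon>0$.
For every sufficiently large $r$, there is a system with $A=0$, $C=I_r$,
$m=r^3$, $T=1$, and $B_0$ of full row rank for which every schedule with at
most $dr$ intervals satisfies
\begin{equation}
W_\sigma\not\succeq\bigl((1-d^{-1/2})^2+\varepsilon\bigr)W(p,T)
\label{eq:convE}
\end{equation}
for $p=p_{\rm V}^\star$ and for $p=p_{\rm A}^\star$, and also
\begin{align}
\left(\frac{\det W_\sigma}{\det W(p_{\rm V}^\star,T)}\right)^{1/r}
&\le\frac1e\left(\frac d{d-1}\right)^{d-1}+\varepsilon,
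\label{eq:convV}\\
\frac{\tr(W_\sigma^{-1})}{\tr(W(p_{\rm A}^\star,T)^{-1})}
&\ge\frac d{d-1}-\varepsilon.
\label{eq:convA}
\end{align}
\end{theorem}

\begin{IEEEproof}
Let $B_0$ have independent standard Gaussian entries, and put
$N=\lfloor dr\rfloor$.
Below, $o(1)$ denotes a term that tends to zero in probability as
$r\to\infty$.
For $w\in\R^m$ with $w\ge0$, write $V(w)=\sum_iw_ib_ib_i^\top$.
Then $W(p,T)=V(p)$, and each $\sigma\in\Sset_N$ has $W_\sigma=V(w)$ for some
$w\in\Delta_m$ with at most $N$ nonzero entries.

The eigenvalue distribution of $N^{-1}\sum_{i\le N}b_ib_i^\top$ converges to
the Marchenko--Pastur law $\nu$ \cite{BaiSilverstein}.
Its support is $[a_-,a_+]$, where $a_\pm=(1\pm d^{-1/2})^2$, its mean is
one, and
\[
\int\frac{\dd\nu}{x}=\frac d{d-1},\qquad
\int\log x\dd\nu=(d-1)\log\frac d{d-1}-1.
\]

Let $\varphi$ be convex, nonincreasing, and Lipschitz on $[0,\infty)$, and
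constant for large arguments.
We first prove the uniform bound
\begin{equation}
\inf_{\sigma\in\Sset_N}\frac1r\tr\varphi(W_\sigma)
\ge\int\varphi\dd\nu-o(1).
\label{eq:uniform}
\end{equation}
Fix an integer $k\ge1$.
Increase the nonzero entries of $w$ to multiples of $1/(kN)$ with sum
$1+1/k$.
This does not increase $Y_w:=r^{-1}\tr\varphi(V(w))$, and it leaves at most
$m^{(k+1)N}=e^{O(r\log r)}$ weight vectors.

Fix one of them, and a set of $N$ indices containing its support.
The expectation $\E Y_w$ is a convex and symmetric function of these $N$
weights, so it is at least its value at equal weights.
That value tends to $\int\varphi((1+1/k)x)\dd\nu$.

For the fluctuations, we use concentration of spectral statistics as in
\cite{GZ}.
Let $w'$ be obtained from $w$ by setting the entries larger than $r^{-1/2}$
to zero.
There are at most $2\sqrt r$ such entries.
Since $\varphi$ is bounded and monotone, eigenvalue interlacing gives
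$|Y_w-Y_{w'}|=O(r^{-1/2})$ uniformly.
Now $Y_{w'}$ is the average of $\varphi(s^2)$ over the singular values $s$ of
$B_0\diag(\sqrt{w_i'})$, and $s\mapsto\varphi(s^2)$ is Lipschitz with some
constant $K>0$.
The vector of singular values is $1$-Lipschitz for the Frobenius norm.
Hence $Y_{w'}$ is a $Kr^{-3/4}$-Lipschitz function of $B_0$, and Gaussian
concentration gives
\[
\Pr\{Y_{w'}<\E Y_{w'}-\tau\}\le\exp\bigl(-\tau^2r^{3/2}/(2K^2)\bigr).
\]
For each fixed $\tau>0$, a union bound over the $e^{O(r\log r)}$ vectors
tends to zero.
As $k$ and $\tau$ are arbitrary, \eqref{eq:uniform} follows.

We next estimate the CAS Gramians.
Gaussian concentration gives $\max_i\norm{b_i}^2/r=1+o(1)$, so
$r^{-1}\tr V(w)\le1+o(1)$ uniformly on $\Delta_m$.
For the uniform allocation $\bar p$,
$\E\norm{V(\bar p)-I}_{\rm F}^2=r(r+1)/m\to0$.
By optimality,
\begin{equation}
\begin{aligned}
r^{-1}\log\det V(p_{\rm V}^\star)&\ge-o(1),\\
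r^{-1}\tr(V(p_{\rm A}^\star)^{-1})&\le1+o(1).
\end{aligned}
\label{eq:casvalues}
\end{equation}

To prove \eqref{eq:convA}, let $\varphi$ be the maximum of zero and the
tangent lines of $1/x$ at the points of $[a_-,a_+]$.
Then $\varphi(x)\le1/x$, with equality on $[a_-,a_+]$, and
\eqref{eq:uniform} and \eqref{eq:casvalues} apply.

To prove \eqref{eq:convV}, let $\varphi$ be the maximum of the tangent lines
of $x/a_+-\log x$ at the points of $[a_-,a_+]$.
Then \eqref{eq:uniform} and the trace bound give
$r^{-1}\log\det W_\sigma\le\int\log x\dd\nu+o(1)$ uniformly in $\sigma$.
Combine this with \eqref{eq:casvalues}.

To prove \eqref{eq:convE}, let $a=a_-+\varepsilon/2$ and
$\varphi(x)=\max(a-x,0)$.
Since $\int\varphi\dd\nu>0$, there is a constant $c>0$ such that, with
probability tending to one, every $W_\sigma$ has at least $cr$ eigenvalues
below $a$.
By \eqref{eq:casvalues} and the trace bound, the average of $x-1-\log x$ over
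the eigenvalues of $V(p_{\rm V}^\star)$ is $o(1)$.
So is the average of $x-2+1/x$ over those of $V(p_{\rm A}^\star)$.
Both functions are convex and nonnegative and vanish only at one.
Thus, for either score $p$, all but a fraction $o(1)$ of the eigenvalues of
$V(p)$ exceed $a/(a_-+\varepsilon)$.
Counting dimensions gives a unit vector $v$ with
$v^\top W_\sigma v<a<(a_-+\varepsilon)v^\top V(p)v$.

All three conclusions hold with probability tending to one, so a suitable
$B_0$ exists for large $r$.
\end{IEEEproof}

Theorems~\ref{thm:main}, \ref{thm:criteria}(a), and \ref{thm:converse},
together with Stirling's formula, give the following limits.

\begin{corollary}
\label{cor:limit}
Fix $d>1$ and let $N=\lfloor dr\rfloor$.
Take infima over all systems with $r$ outputs, all horizons, and all
allocations with $W=W(p,T)\succ0$.
As $r\to\infty$,
\begin{align*}
\inf\sup_{\sigma\in\Sset_N}\lambda_{\min}(W^{-1}W_\sigma)
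&\to\left(1-\frac1{\sqrt d}\right)^2,\\
\inf\sup_{\sigma\in\Sset_N}\det(W^{-1}W_\sigma)^{1/r}
&\to\frac1e\left(\frac d{d-1}\right)^{d-1}.
\end{align*}
Both limits are unchanged if $p$ is restricted to the V-CAS.
\end{corollary}

For the average energy, our bounds do not coincide.
A fixed relative overhead $\varepsilon$ is achievable with
$\lceil(1/\varepsilon+2)r\rceil$ intervals, while
$(1/\varepsilon+1-o(1))r$ intervals can be necessary.

\subsection{Two Candidate Directions}

The systems in Theorem~\ref{thm:converse} have many candidates and trivial
dynamics.
A loss of the same order can also be caused by the dynamics alone.

\begin{proposition}
\label{prop:two}
Let $r$ be a multiple of four, and let $r\le N\le r^2/72$.
There is a system with $m=2$, $A=-A^\top$, and $C=I_r$ for which
$p=(1/2,1/2)$ is both a V-CAS and an AE-CAS, $W(p,1)=I$, and
$\lambda_{\min}(W_\sigma)\le1-\sqrt{r/N}/12$ for every $\sigma\in\Sset_N$.
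\end{proposition}

\begin{IEEEproof}
Let $s=r/4$ and $k=\lceil4N/s\rceil+1$, so that $k\le18N/r\le s$.
Let $v(t)$ stack the vectors $\sqrt2(\cos2\pi at,\sin2\pi at)^\top$ for
$a=1,\ldots,s$.
A block diagonal $A$ with skew-symmetric $2\times2$ blocks realizes
$h_1(t)=(v(t),v(kt))$ and $h_2(t)=(v(t),-v(kt))$ for $T=1$.
Every allocation has a Gramian of trace $r$, and $p=(1/2,1/2)$ gives $I$.
This allocation is therefore optimal for both criteria.

Represent $\sigma$ by a $1$-periodic function $\phi$ with values $\pm1$ and
Fourier coefficients $\hat\phi_l$.
The Gramian $W_\sigma$ has identity diagonal blocks and the off-diagonal
block $Z=\int_0^1\phi(t)v(t)v(kt)^\top\dd t$.
Hence $\lambda_{\min}(W_\sigma)=1-\norm Z$.

Since $\phi$ has at most $N$ jumps per period, Parseval's identity for
$\phi(\cdot+u)-\phi$ gives $\sum_l\sin^2(\pi lu)|\hat\phi_l|^2\le Nu$.
Average this over $u\in[0,1/K]$, where $K=(k-1)s\ge4N$.
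For $|l|>K$, the average of $\sin^2(\pi lu)$ is at least $1/4$.
Thus $\sum_{|l|>K}|\hat\phi_l|^2\le2N/K\le1/2$, and
$\sum_{l=0}^K|\hat\phi_l|^2\ge1/4$.

The $2\times2$ block $(a,b)$ of $Z$ has the squared Frobenius norm
$2|\hat\phi_{kb-a}|^2+2|\hat\phi_{kb+a}|^2$.
Each $l\in\{0,\ldots,K\}$ equals $kb-a$ for at least
$\lfloor s/k\rfloor\ge s/(2k)$ pairs $(a,b)\in\{1,\ldots,s\}^2$.
Therefore $\norm Z_{\rm F}^2\ge s/(4k)$.
Since $Z$ has size $2s$, we get $\norm Z^2\ge1/(8k)\ge r/(144N)$.
\end{IEEEproof}

\section{Numerical Example}

Table~\ref{tab:factors} evaluates the bounds as $r\to\infty$ with $N/r\to d$.
The energy rows give the ratio of physical to virtual cost, and the last row
gives $(\det W/\det W_\sigma)^{1/r}$.
With ten intervals per output, either CAS criterion can be retained to within
$13\%$ for every system.
Covering all targets at once may then cost a factor of about two.

\begin{table}[t]
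\caption{Limiting cost factors for $N/r\to d$.}
\label{tab:factors}
\centering
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lcccc}
\toprule
$d$ & 2 & 4 & 10 & 100\\
\midrule
All targets, worst case & 11.657 & 4.000 & 2.139 & 1.235\\
All targets, bound of Theorem~\ref{thm:rule} & -- & 7.464 & 2.500 & 1.248\\
Average energy, upper bound & -- & 1.500 & 1.125 & 1.010\\
Average energy, lower bound & 2.000 & 1.333 & 1.111 & 1.010\\
Determinant, worst case & 1.359 & 1.147 & 1.053 & 1.005\\
\bottomrule
\end{tabular}
\end{table}

A particular system can behave much better.
The example in \cite{Sato} has $A=\diag(-0.3,-3)$, $C=I_2$, $T=1$, and the
candidates $(1,0)^\top$, $(0,1)^\top$, and $(1,1)^\top$.
Its V-CAS is approximately $(0.210,0.210,0.580)$.
Using the first candidate on $[0,0.7)$ and the third on $[0.7,1]$ gives
\[
W\approx\begin{bmatrix}0.594&0.169\\0.169&0.131\end{bmatrix},\qquad
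W_\sigma\approx\begin{bmatrix}0.752&0.190\\0.190&0.139\end{bmatrix}.
\]
Here $W_\sigma\succ W$.
One relocation thus reaches every nonzero target exactly, and with less
energy than the virtual system.

\section{Conclusion}

We showed that the performance promised by a controllability allocation can
be obtained, up to an explicit factor, in a single trial with one unit-gain
actuator.
The required number of relocations is linear in the number of target outputs
and does not depend on the dynamics, the horizon, or the number of
candidates.
For the energy over all targets and for the reachable volume, we determined
the worst-case factor in the limit of many outputs.
It remains open whether the average-energy factor can be lowered to
$N/(N-r)$, and whether the constant of Theorem~\ref{thm:main} can be attained
by an efficient algorithm.
Our protocol also places no limit on dwell times or amplitudes and does not
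prescribe the input waveform.

\begin{thebibliography}{99}
\bibitem{SatoTerasaki}
K.~Sato and S.~Terasaki, ``Controllability scores for selecting control nodes
of large-scale network systems,'' \emph{IEEE Trans. Autom. Control},
vol.~69, 2024.

\bibitem{Sato}
K.~Sato, ``Operational interpretation of controllability allocation scores
via randomized interventions,'' arXiv:2611.12089, 2026.

\bibitem{LeNy}
J.~Le~Ny, E.~Feron, and M.~A. Dahleh, ``Scheduling continuous-time Kalman
filters,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.

\bibitem{SW}
W.~Stromquist and D.~R. Woodall, ``Sets on which several measures agree,''
\emph{J. Math. Anal. Appl.}, vol.~108, 1985.

\bibitem{BSS}
J.~Batson, D.~A. Spielman, and N.~Srivastava, ``Twice-Ramanujan
sparsifiers,'' \emph{SIAM J. Comput.}, vol.~41, 2012.

\bibitem{Siami}
M.~Siami, A.~Olshevsky, and A.~Jadbabaie, ``Deterministic and randomized
actuator scheduling with guaranteed performance bounds,'' \emph{IEEE Trans.
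Autom. Control}, vol.~66, 2021.

\bibitem{Ballotta}
L.~Ballotta \emph{et al.}, ``Sparsity in control problems: Recent trends and
open challenges,'' arXiv:2610.09787, 2026.

\bibitem{MSS}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, ``Interlacing families II:
Mixed characteristic polynomials and the Kadison--Singer problem,''
\emph{Ann. of Math.}, vol.~182, 2015.

\bibitem{AW}
C.~Akemann and N.~Weaver, ``A Lyapunov-type theorem from Kadison--Singer,''
\emph{Bull. Lond. Math. Soc.}, vol.~46, 2014.

\bibitem{Branden}
P.~Br\"and\'en, ``Hyperbolic polynomials and the Kadison--Singer problem,''
arXiv:1809.03255, 2018.

\bibitem{Bownik}
M.~Bownik, ``Selector form of Weaver's conjecture and frame
sparsification,'' arXiv:2405.18235, 2024.

\bibitem{SatoOED}
K.~Sato, ``Relationship between controllability scoring and optimal
experimental design,'' arXiv:2602.11921, 2026.

\bibitem{LWZ}
L.~C. Lau, R.~Wang, and H.~Zhou, ``Experimental design using interlacing
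polynomials,'' in \emph{Proc. SIAM Symp. Simplicity in Algorithms}, 2025.

\bibitem{SinghXie}
M.~Singh and W.~Xie, ``Approximation algorithms for D-optimal design,''
\emph{Math. Oper. Res.}, vol.~45, 2020.

\bibitem{NST}
A.~Nikolov, M.~Singh, and U.~Tantipongpipat, ``Proportional volume sampling
and approximation algorithms for A-optimal design,'' \emph{Math. Oper. Res.},
vol.~47, 2022.

\bibitem{Stromquist}
W.~Stromquist, ``How to cut a cake fairly,'' \emph{Amer. Math. Monthly},
vol.~87, 1980.

\bibitem{Wagner}
D.~G. Wagner, ``Multivariate stable polynomials: Theory and applications,''
\emph{Bull. Amer. Math. Soc.}, vol.~48, 2011.

\bibitem{KKM}
B.~Knaster, C.~Kuratowski, and S.~Mazurkiewicz, ``Ein Beweis des
Fixpunktsatzes f\"ur $n$-dimensionale Simplexe,'' \emph{Fund. Math.},
vol.~14, 1929.

\bibitem{NS}
A.~Nikolov and M.~Singh, ``Maximizing determinants under partition
constraints,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2016.

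\bibitem{Gurvits}
L.~Gurvits, ``The van der Waerden conjecture for mixed discriminants,''
\emph{Adv. Math.}, vol.~200, 2006.

\bibitem{BaiSilverstein}
Z.~Bai and J.~W. Silverstein, \emph{Spectral Analysis of Large Dimensional
Random Matrices}, 2nd~ed. Springer, 2010.

\bibitem{GZ}
A.~Guionnet and O.~Zeitouni, ``Concentration of the spectral measure for
large matrices,'' \emph{Electron. Commun. Probab.}, vol.~5, 2000.
\end{thebibliography}
\end{document}
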